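\documentclass[10pt,reqno,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\epsilon}
\newcommand{\oX}{\overline{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\pt}{\widehat{\otimes}}
\DeclareMathOperator{\spec}{spec}

\title{On Methods of Arbitrary Strong Order for Free Stochastic Differential Equations with Smooth Coefficients}
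\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schl\"uchtermann and Wibmer obtained Milstein-type methods of strong order $\gamma=1$ in operator norm for free stochastic differential equations (fSDEs). For general diffusion terms, $L$ steps of their method use of the order of $L^2$ Brownian increments. For every $N\in\N$ we construct an It\^o-Taylor method of strong order $\gamma=N/2$ in $L_p(\varphi)$, $1\le p\le\infty$, provided that the coefficients are of class $C^{N+2}$ near the spectrum of the solution. If the diffusion is also elliptic, the iterated stochastic integrals can be removed: the same order is attained with one semicircular element and $N+1$ multiple operator integrals per step. Here the error is measured under a coupling, in which the semicircular elements are built from the driving free Brownian motion but need not be its increments. Without ellipticity, one semicircular element and one auxiliary unitary per step give order $\gamma=1$, again under a coupling, with $O(L\log L)$ operations in the algebra.
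\end{abstract}

{\small\noindent\textbf{AMS Codes} 46L53, 46L54, 60H10, 65C30}

\section{Introduction}
Free stochastic differential equations describe matrix diffusions in the limit of large dimension. The underlying calculus is due to K\"ummerer and Speicher \cite{KS} and to Biane and Speicher \cite{BS}. We study the equation
\begin{equation}\label{eq:fsde}
dX_t=a(X_t)\,dt+\sum_{i=1}^d b^i(X_t)\,dW_t\,c^i(X_t),\qquad 0\le t\le T,
\end{equation}
where $W$ is a free Brownian motion, $X_t$ is self-adjoint, and the coefficients act by functional calculus. Kargin \cite{Ka} proved local existence and uniqueness. Recent results on well-posedness and on the convergence of matrix models can be found in \cite{JKN,WY}.

Schl\"uchtermann and Wibmer \cite{SW23} proved strong order $\gamma=1/2$ for the free Euler-Maruyama method. Niu, Wei, Yin and Zeng \cite{NWYZ} obtained the same order for theta methods. The closest work to ours is \cite{SW25}. For coefficients in the Wiener space $W_3(\R)$, its Theorem 6.1 gives a criterion for order $\gamma=1$ in operator norm. Its Theorem 7.10 applies the criterion, for general $d$, to a subdivision method called fSM. This method splits a step of length $h=T/L$ into about $1/h$ pieces, so an error $O(L^{-1})$ costs of the order of $L^2$ increments. Since then, order one in $L_2(\varphi)$ has been proved for an implicit method for the free Cox-Ingersoll-Ross equation \cite{NPWYZ}. Second-level expansions also underlie the rough path approach of Deya and Schott \cite{DS}. We know of no earlier result of strong order greater than one for \eqref{eq:fsde}.

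We improve both the order and the cost. Let $N\in\N$, suppose that the solution exists on $[0,T]$, and let the coefficients belong locally to the Wiener class of order $N+1$. For $N=2$ this is a local form of the hypothesis in \cite{SW25}. For sufficiently small $h$ we prove the following.
\begin{enumerate}
\item An It\^o-Taylor method has error $O(h^{N/2})$ in operator norm, for any number $d$ of diffusion terms (Theorem \ref{thm:taylor}).
\item Suppose that the diffusion is elliptic, meaning that $\sum_i b^i(\lambda)c^i(\lambda')\neq0$ for all $\lambda,\lambda'\in\spec X_t$ and all $t$. Then the error $O(h^{N/2})$ is attained with one semicircular element and $N+1$ operator integrals per step (Theorem \ref{thm:elliptic}).
\item For $N=2$ and without ellipticity, the error $O(h)$ is attained with one semicircular element, one auxiliary unitary and $O(\log(1/h))$ operations per step (Theorem \ref{thm:doubling}).
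\end{enumerate}
The first statement is strong convergence in the sense of \cite{SW25}. The other two hold under a coupling: the whole computed sequence has the same joint distribution as an adapted sequence that lies within the stated distance of the solution. Cost is counted in the algebra, where a linear combination, a product or a multiple operator integral is one operation. We do not estimate the error caused by passing to matrices of finite size. We also do not obtain nearly linear cost for non-elliptic equations when $N\ge3$.

Several ideas have classical models. These are the Wagner-Platen expansion \cite{KP} and Milstein's passage from local to global errors \cite{MT}. The removal of iterated integrals by a change of the noise is due, for classical nondegenerate equations, to Cruzeiro, Malliavin and Thalmaier \cite{CMT} at order one and to Davie \cite{Da} at higher orders. In the free setting two further tools are needed. First, the local errors have coefficients in the past and are in general not free, so we add them by a martingale inequality for Wick products. Second, the change of noise must be controlled in operator norm. For this we use Voiculescu's discovery \cite{Vo} that divergence-free polynomial vector fields on a semicircular system generate trace-preserving flows. We prove the version required here, with infinitely many variables and operator coefficients. Flows of derivations over a coefficient algebra are also used, for another purpose, in \cite{Sh26}.

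Sections \ref{sec:prelim} and \ref{sec:fsde} fix the setting. Section \ref{sec:wick} treats operator integrals and Wick products, and Section \ref{sec:expansion} derives the It\^o-Taylor expansion. Section \ref{sec:order} contains a general convergence theorem and the methods of order $N/2$. Section \ref{sec:construction} constructs the methods with one semicircular element per step. Section \ref{sec:examples} writes them out in examples.

\section{Preliminaries - Free Stochastic Calculus}\label{sec:prelim}
Let $\cA$ be a von Neumann algebra with a faithful normal tracial state $\varphi$. The norm of $L_p(\varphi)$ satisfies $\|y\|_p\le\|y\|_\infty=\|y\|$, so it suffices to prove error bounds in operator norm. For $x\in\cA^{sa}$ we write $\mu_x$ for its distribution and $C^*(x)\cong C(\spec x)$ for the unital $C^*$-algebra that it generates. A semicircular element is \emph{standard} if it has mean zero and variance one.

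We recall the \emph{pairing rule} \cite{NS}. Let $(s_i)$ be free standard semicircular elements that are jointly free from a subalgebra $\cB$, and let $A_0,\dots,A_n\in\cB$. Then $\varphi(A_0s_{i_1}A_1\cdots s_{i_n}A_n)$ is a sum over the non-crossing pairings of $\{1,\dots,n\}$. The term of a pairing is found by repeatedly replacing an innermost pair $s_iAs_j$ by $\delta_{ij}\varphi(A)$ and finally applying $\varphi$. This rule determines the joint distribution.

Let $(\cA_t)$ be a filtration. A free Brownian motion is an adapted self-adjoint process with $W_0=0$ such that $W_t-W_s$ is free from $\cA_s$ and centered semicircular of variance $t-s$. Put $(A\otimes D)\# y=AyD$. For adapted biprocesses $U$, the free Burkholder-Gundy inequality \cite[Theorem 3.2.1]{BS} states that
\begin{equation}\label{eq:BG}
\Big\|\int_0^t U_s\#dW_s\Big\|\le 2\sqrt2\,\Big(\int_0^t\|U_s\|_{\min}^2\,ds\Big)^{1/2},
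\end{equation}
where $\|\cdot\|_{\min}$ is the spatial tensor norm on $\cA\otimes\cA^{op}$.

Throughout, $h=T/L\le1$, $t_k=kh$ and $\eps=\sqrt h$. The process
\[
B^{(k)}_s=\eps^{-1}(W_{t_k+sh}-W_{t_k}),\qquad 0\le s\le1,
\]
is a free Brownian motion which, as a whole, is free from $\cA_{t_k}$.

\section{Free Stochastic Differential Equations (fSDEs)}\label{sec:fsde}
Let $\cW_m$ be the class of functions $f(\lambda)=\int e^{i\xi\lambda}\nu(d\xi)$ with $\int(1+|\xi|)^m|\nu|(d\xi)<\infty$. It contains the Wiener space $W_m(\R)$ of \cite{SW25}. The diffusion term of \eqref{eq:fsde} is described by the function
\[
\sigma(\lambda,\lambda')=\sum_{i=1}^d b^i(\lambda)c^i(\lambda').
\]

\begin{defn}
Equation \eqref{eq:fsde} satisfies $(A_N)$ if the following holds.
\begin{enumerate}
\item The coefficients are real functions on an open set $O\subset\R$, and $\sigma$ is symmetric.
\item $\chi a,\chi b^i,\chi c^i\in\cW_{N+1}$ for every $\chi\in C_c^\infty(O)$.
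\item There is a norm-continuous adapted self-adjoint solution $(X_t)_{t\in[0,T]}$ with $\spec X_t\subset O$ for all $t$.
\end{enumerate}
The equation is \emph{elliptic} if $\sigma$ has no zero on $\spec X_t\times\spec X_t$, for every $t\in[0,T]$.
\end{defn}

The symmetry of $\sigma$ makes the diffusion term self-adjoint. By Plancherel's theorem and the Cauchy-Schwarz inequality, the second condition holds for coefficients in $C^{N+2}(O)$. For a diffusion term $b(X_t)\,dW_t\,b(X_t)$, ellipticity means that $b(X_t)$ is invertible.

\begin{rem}[Localization]\label{rem:local}
The set $\bigcup_t\spec X_t$ is compact. Multiply all coefficients by a real $\chi\in C_c^\infty(O)$ that equals one near this set. This changes neither $X$ nor the symmetry of $\sigma$. Each method below uses the coefficients only near the spectrum of the current iterate. Hence, once convergence in operator norm is proved for the modified coefficients, the modified and the original iterates agree for small $h$.

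We therefore assume in all proofs that $a,b^i,c^i\in\cW_{N+1}$. These functions are bounded and operator Lipschitz. By \eqref{eq:BG} and Picard iteration, the equation then has a unique global solution from every self-adjoint initial value.
\end{rem}

Constants $C$, and those implied by $O(\cdot)$, may depend on $N$, $T$, the coefficients and the solution. They do not depend on $h$, on $k$, or on the point $x$ at which a step starts. We write $\pt$ for the projective tensor product of Banach spaces.

\begin{lem}\label{lem:inverse}
For an elliptic equation there are $\eta,K>0$ with the following property. If $x\in\cA^{sa}$ and $\|x-X_t\|\le\eta$ for some $t$, then $\sigma$ has an inverse of norm at most $K$ in $C^*(x)\pt C^*(x)$.
\end{lem}
\begin{proof}
Choose $\eta_t>0$ such that $\sigma$ has no zero on $\Sigma_t\times\Sigma_t$, where $\Sigma_t$ is the closed $2\eta_t$-neighborhood of $\spec X_t$. The characters of the commutative Banach algebra $C(\Sigma_t)\pt C(\Sigma_t)$ are the point evaluations, so $\sigma$ is invertible there. Finitely many of the open balls with center $X_t$ and radius $\eta_t$ cover the path of the solution. Let $\eta$ be the least of their radii. Then $\spec x$ lies in one of finitely many sets $\Sigma_t$, and restriction to $\spec x$ is a contractive homomorphism.
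\end{proof}

\section{Operator Integrals and Wick Products}\label{sec:wick}
\subsection{Operator Integrals}
A \emph{symbol} is an element $\phi\in C^*(x)^{\pt(n+1)}$. Since $C(\spec x)$ has the approximation property, we may identify $\phi$ with a function of $(\lambda_0,\dots,\lambda_n)\in(\spec x)^{n+1}$. The multiple operator integral $T^x_\phi(z_1,\dots,z_n)$ is the continuous linear extension, in $\phi$, of
\[
A_0\otimes\dots\otimes A_n\longmapsto A_0z_1A_1\cdots z_nA_n.
\]
For $f\in\cW_m$ and $l\le m$, the divided difference
\[
f^{[l]}(\lambda_0,\dots,\lambda_l)=\int(i\xi)^l\int_{s_j\ge0,\ s_0+\dots+s_l=1}e^{i\xi(s_0\lambda_0+\dots+s_l\lambda_l)}\,ds_1\cdots ds_l\,\nu(d\xi)
\]
is a symbol whose norm is bounded independently of $x$. Iterating Duhamel's formula for $e^{i\xi(x+z)}$ gives the Taylor formula (see \cite{ACDS})
\begin{equation}\label{eq:optaylor}
\Big\|f(x+z)-\sum_{l=0}^{m-1}T^x_{f^{[l]}}(z,\dots,z)\Big\|\le\frac{\|z\|^m}{m!}\int|\xi|^m|\nu|(d\xi),\qquad x,z\in\cA^{sa}.
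\end{equation}

\subsection{Wick Products with Operator Coefficients}
Let $\cB\subset\cA$ be a von Neumann subalgebra, and let $(B_s)_{s\in[0,1]}$ be a free Brownian motion that is free from $\cB$. Let $\cM$ be the $C^*$-algebra that they generate. For $f,g\in H=L^2[0,1]$ put $B(f)=\int f\,dB$ and $(f,g)=\int fg$. The constant function one is denoted by $\one$. Define
\[
\cK_0=\cB,\qquad \cK_n=\cB^{\pt(n+1)}\pt L^2([0,1]^n),\qquad \cK=\bigoplus_{n\ge0}\cK_n.
\]
The direct sum is algebraic and carries the sum of the norms. Its elements are called \emph{kernels}, and $n$ is the \emph{degree}. We write $\sE F$ for the component of degree zero, and call $F$ \emph{centered} if $\sE F=0$.

The kernel $A_0\otimes\dots\otimes A_n\otimes(f_1\otimes\dots\otimes f_n)$ is written as a \emph{word} $A_0f_1A_1\cdots f_nA_n$, with \emph{letters} $f_j$. Coefficients equal to $1$ may be omitted. Words span a dense subspace of $\cK_n$. For $F=A_0f_1\cdots f_nA_n$, $G=D_0g_1\cdots g_mD_m$ and $0\le p\le\min(n,m)$ set
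\begin{align*}
F^*&=A_n^*\bar f_n\cdots\bar f_1A_0^*,\\
F\frown_pG&=\Big(\prod_{l=0}^{p-1}\varphi(A_{n-l}D_l)\,(f_{n-l},g_{l+1})\Big)\,A_0f_1\cdots f_{n-p}(A_{n-p}D_p)g_{p+1}\cdots g_mD_m,
\end{align*}
and
\begin{equation}\label{eq:product}
F\cdot G=\sum_{p=0}^{\min(n,m)}F\frown_pG.
\end{equation}
By the Cauchy-Schwarz inequality in the contracted time variables, these operations extend to all kernels, with $\|F\frown_pG\|\le\|F\|\|G\|$. A special case of \eqref{eq:product} is
\begin{equation}\label{eq:recursion}
A_0f_1A_1\cdots f_nA_n=(A_0f_1)\cdot(A_1f_2\cdots f_nA_n)-\varphi(A_1)(f_1,f_2)\,(A_0A_2)f_3\cdots f_nA_n .
\end{equation}

For $\cB=\C$ the next lemma consists of the product formula and the Haagerup-Bo\.zejko inequality for Wigner integrals \cite[Section 5.3]{BS}. The Fock space in the proof is the one in \cite{Sh99}.

\begin{lem}\label{lem:wick}
$\cK$ is a $*$-algebra. There is a $*$-homomorphism $I:\cK\to\cM$ with dense range such that $I(A)=A$ for $A\in\cB$, $I(f)=B(f)$ for $f\in H$, and
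\begin{equation}\label{eq:haagerup}
\|I(F)\|\le(n+1)\|F\|,\qquad F\in\cK_n.
\end{equation}
\end{lem}
\begin{proof}
On $\bigoplus_{m\geq0} L_2(\cB)\otimes(H\otimes L_2(\cB))^{\otimes m}$ let $\cB$ act on the first factor, and put $\ell(f)\xi=1\otimes f\otimes\xi$. Then
\begin{equation}\label{eq:fock}
\ell(\bar f)^*A\,\ell(g)=\varphi(A)(f,g).
\end{equation}
The vacuum vector $1\in L_2(\cB)$ is cyclic for $\cB$ and the operators $\ell(f)+\ell(\bar f)^*$, and their vacuum moments obey the pairing rule. We have thus realized the GNS representation of $\cM$, which is faithful, with $B(f)=\ell(f)+\ell(\bar f)^*$. For a word define
\begin{equation}\label{eq:normal}
I(F)=\sum_{j=0}^nA_0\ell(f_1)\cdots A_{j-1}\ell(f_j)\;A_j\;\ell(\bar f_{j+1})^*A_{j+1}\cdots\ell(\bar f_n)^*A_n .
\end{equation}
By \eqref{eq:fock} these operators satisfy the recursion \eqref{eq:recursion}, so they belong to $\cM$. Regard words as vectors of the Fock space. Then $I(F)$ maps the vacuum to $F$, and it maps a word $G$ to $F\cdot G$. The vacuum is separating for $\cM$. Hence, on the span of the words, $I$ is injective and multiplicative. It preserves the involution by \eqref{eq:normal}.

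Now let $F=A_0\otimes\dots\otimes A_n\otimes f$, where $f$ is a finite combination of tensor products of real orthonormal functions $e_i$. The $j$-th term of \eqref{eq:normal} becomes
\begin{equation}\label{eq:rowcolumn}
\sum_{\alpha,\beta}f_{\alpha\beta}\,J_\alpha A_j(J'_\beta)^*,
\end{equation}
where $J_\alpha=A_0\ell(e_{\alpha_1})\cdots A_{j-1}\ell(e_{\alpha_j})$ and $J'_\beta=A_n^*\ell(e_{\beta_{n-j}})\cdots A_{j+1}^*\ell(e_{\beta_1})$. By \eqref{eq:fock}, the $J_\alpha$ have mutually orthogonal ranges, and so do the $J'_\beta$. Write \eqref{eq:rowcolumn} as the product of a row, the matrix $(f_{\alpha\beta}A_j)$ and a column. The norm of a scalar matrix is at most its Hilbert-Schmidt norm, so \eqref{eq:rowcolumn} has norm at most $\|f\|_2\prod_l\|A_l\|$. This proves \eqref{eq:haagerup}, and all assertions extend by continuity.
\end{proof}

By \eqref{eq:recursion}, if $(f_j,f_{j+1})=0$ for all $j$, then
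\begin{equation}\label{eq:orthogonal}
I(A_0f_1\cdots f_nA_n)=A_0B(f_1)A_1\cdots B(f_n)A_n .
\end{equation}

Given $x\in\cB^{sa}$, a \emph{spectral kernel} is a kernel formed with $C^*(x)$ in place of $\cB$. Spectral kernels map contractively into $\cK$. A spectral kernel of degree $n$ is a continuous function of $(\lambda_0,\dots,\lambda_n)$ with values in $L^2([0,1]^n)$. A spectral kernel $F$ is determined by $I(F)$, because $I(F)$ maps the vacuum to $F$ and $\mu_x$ has full support in $\spec x$.

\subsection{Sums over Time Steps}
Let $I^{(k)}$ be the map $I$ for $\cB=\cA_{t_k}$ and $B=B^{(k)}$. For $M\in\N$ put $e_i=\sqrt M\,1_{[i/M,(i+1)/M)}$, $0\le i<M$. An \emph{off-diagonal step function} is a linear combination of products $e_{i_1}\otimes\dots\otimes e_{i_n}$ with pairwise distinct indices. As $M$ varies, these functions form a dense subspace of $L^2([0,1]^n)$.

\begin{lem}\label{lem:martingale}
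For $0\le k<m\le L$ let $G_k$ be a centered kernel over $\cA_{t_k}$ of degree at most $r$. Then
\[
\Big\|\sum_{k<m}I^{(k)}(G_k)\Big\|\le2\sqrt2\,r^{5/2}\Big(\sum_{k<m}\|G_k\|^2\Big)^{1/2}.
\]
\end{lem}
\begin{proof}
Let $F=A_0\otimes\dots\otimes A_n\otimes f$, where $n\ge1$ and $f$ is an off-diagonal step function. Expand $I(F)$ by \eqref{eq:orthogonal}. Sort the terms by the largest index $i$ and its position $j$. This gives $I(F)=\sum_{i,j}U_{ij}\#B(e_i)$ with
\[
U_{ij}=\sum_{\alpha,\beta}f_{\alpha i\beta}\;I(A_0e_{\alpha_1}\cdots e_{\alpha_{j-1}}A_{j-1})\otimes I(A_je_{\beta_1}\cdots e_{\beta_{n-j}}A_n),
\]
where all entries of $\alpha$ and $\beta$ are less than $i$. Thus $I(F)=\int_0^1U_s\#dB_s$ for the adapted biprocess $U_s=\sum_{i,j}e_i(s)U_{ij}$.

To estimate $U_{ij}$, represent $\cM^{op}$ on the conjugate Fock space by $y\mapsto\overline{y^*}$ and insert \eqref{eq:normal} in both factors. We obtain $j(n-j+1)\le n^2$ sums of the form
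\[
\sum f_{\alpha'\alpha''i\beta'\beta''}\,\big(J_{\alpha'}\otimes\overline{J'_{\beta''}}\big)\big(A_p\otimes\overline{A_q^*}\big)\big(J'_{\alpha''}\otimes\overline{J_{\beta'}}\big)^*,
\]
with four families of operators as in \eqref{eq:rowcolumn}. Tensor products of families with orthogonal ranges again have orthogonal ranges. The row and column argument therefore gives
\[
\|U_{ij}\|_{\min}^2\le n^4\prod_l\|A_l\|^2\sum_{\alpha,\beta}|f_{\alpha i\beta}|^2 .
\]
Each multi-index belongs to exactly one pair $(i,j)$. Hence
\[
\int_0^1\|U_s\|_{\min}^2\,ds\le n\sum_{i,j}\|U_{ij}\|_{\min}^2\le n^5\|f\|_2^2\prod_l\|A_l\|^2 .
\]

Suppose that each $G_k$ is a finite sum of such kernels. Rescaling $[0,1]$ to $[t_k,t_{k+1}]$ turns an integral against $B^{(k)}$ into an integral against $W$ and preserves the $L^2$-norm of the integrand. So $\sum_kI^{(k)}(G_k)$ is a single stochastic integral. Apply \eqref{eq:BG} and take the infimum over the representations of each $G_k$. The general case follows by density and \eqref{eq:haagerup}.
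\end{proof}

\section{Stochastic It\^o-Taylor Expansion}\label{sec:expansion}
Assume $(A_N)$. For $x\in\cB^{sa}$ and $0<\eps\le1$, one step of \eqref{eq:fsde} has the rescaled form
\begin{equation}\label{eq:rescaled}
X^\eps_s=x+\eps^2\int_0^sa(X^\eps_v)\,dv+\eps\sum_i\int_0^sb^i(X^\eps_v)\,dB_v\,c^i(X^\eps_v),\qquad0\le s\le1.
\end{equation}
Define processes $y_1,\dots,y_{N+1}$ recursively by
\begin{equation}\label{eq:yj}
y_j(s)=\int_0^s[a]_{j-2}(v)\,dv+\sum_i\sum_{\substack{p,q\ge0\\p+q=j-1}}\int_0^s[b^i]_p(v)\,dB_v\,[c^i]_q(v).
\end{equation}
Here $[g]_{-1}=0$, $[g]_0=g(x)$ and, for $j\ge1$,
\[
[g]_j(v)=\sum_{l=1}^j\ \sum_{\substack{j_1,\dots,j_l\ge1\\j_1+\dots+j_l=j}}T^x_{g^{[l]}}\big(y_{j_1}(v),\dots,y_{j_l}(v)\big).
\]
A function on $[0,1]^n$ is called \emph{piecewise polynomial} if it is a polynomial on each of the $n!$ simplices given by an ordering of the variables.

\begin{lem}\label{lem:expansion}
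There are self-adjoint spectral kernels $Y_j=Y_j(x)$ with $y_j(1)=I(Y_j)$, and
\begin{equation}\label{eq:expansion}
X^\eps_1=x+\sum_{j=1}^{N+1}\eps^jI(Y_j)+O(\eps^{N+2})
\end{equation}
in operator norm, uniformly in $x$. Each $Y_j$ is a finite sum of terms $\phi\otimes f$ of degrees $n\le j$ with $n\equiv j\pmod 2$. The time factors $f$ are piecewise polynomial and do not depend on $x$. The symbols $\phi$ are bounded uniformly in $x$. They arise from divided differences of the coefficients by products, identification of variables and integration against $\mu_x$.
\end{lem}
\begin{proof}
By \eqref{eq:BG}, the $y_j$ are continuous and bounded uniformly in $x$. We show by induction on $m\le N+1$ that
\[
X^\eps_s=x+\sum_{j=1}^m\eps^jy_j(s)+O(\eps^{m+1})\qquad\text{uniformly in }s.
\]
For $m=0$ this follows from \eqref{eq:BG} and the boundedness of the coefficients. If it holds for $m-1$, then \eqref{eq:optaylor} gives $g(X^\eps_s)=\sum_{j<m}\eps^j[g]_j(s)+O(\eps^m)$ for $g=a,b^i,c^i$. Insert this in \eqref{eq:rescaled} and apply \eqref{eq:BG} to the remainders. This gives the assertion for $m$. The $y_j$ do not depend on $\eps$ and $X_s^\eps$ is self-adjoint, so each $y_j(s)$ is self-adjoint.

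Next we show by induction on $j$ that $y_j(s)$ is a finite sum of terms $I(\phi\otimes f(s;\cdot))$ with the stated symbols and degrees. Here $f(s;\tau_1,\dots,\tau_n)$ is piecewise polynomial in all $n+1$ variables and vanishes if some $\tau_l>s$. Piecewise polynomials are stable under products and under integration in one variable. By \eqref{eq:product}, sums of this form are therefore stable under products, under the operator integrals $T^x_{g^{[l]}}$, and under $\int_0^s dv$.

For the stochastic integral we have
\begin{equation}\label{eq:concatenate}
\int_0^sI\big(\phi\otimes f(v;\cdot)\big)\,dB_v\,I\big(\phi'\otimes f'(v;\cdot)\big)=I\big((\phi\otimes\phi')\otimes f''(s;\cdot)\big),
\end{equation}
where $f''(s;\tau,v,\tau')=1_{v\le s}f(v;\tau)f'(v;\tau')$. Indeed, in a left-point Riemann sum the letter $1_{[v_l,v_{l+1})}$ is orthogonal to all letters of the two outer factors, so no contraction occurs in \eqref{eq:product}. The maps $v\mapsto f(v;\cdot)$ and $v\mapsto f'(v;\cdot)$ are continuous in $L^2$. Hence \eqref{eq:BG} and \eqref{eq:haagerup} allow us to pass to the limit.

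Products add degrees and then lower them by even numbers, while \eqref{eq:concatenate} adds one letter. By \eqref{eq:yj}, this gives $n\le j$ and $n\equiv j\pmod2$. Finally $Y_j^*=Y_j$, because a spectral kernel is determined by its image under $I$.
\end{proof}

The first two kernels are
\begin{equation}\label{eq:Y12}
Y_1=\sigma\otimes\one,\qquad Y_2=a(x)+\kappa_1\otimes1_{\tau_1<\tau_2}+\kappa_2\otimes1_{\tau_2<\tau_1},
\end{equation}
where
\[
\kappa_1=\sigma(\lambda_0,\lambda_1)\sum_i(b^i)^{[1]}(\lambda_0,\lambda_1)\,c^i(\lambda_2),\qquad
\kappa_2=\sigma(\lambda_1,\lambda_2)\sum_ib^i(\lambda_0)\,(c^i)^{[1]}(\lambda_1,\lambda_2).
\]

\section{Approximations of Strong Order \texorpdfstring{$\gamma=N/2$ in $L_p(\varphi)$, $1\le p\le\infty$}{N/2}}\label{sec:order}
\subsection{General Theorem of Strong Convergence}
For $x\in\cA_{t_k}^{sa}$, let $\Theta_k(x)$ be the value at $t_{k+1}$ of the solution that starts from $x$ at time $t_k$. It equals $X_1^\eps$ in \eqref{eq:rescaled} with $\cB=\cA_{t_k}$ and $B=B^{(k)}$. The following criterion requires no continuity of the numerical step in $x$. This matters in Section \ref{sec:construction}, where the noise used in a step depends on its starting point.

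\begin{thm}\label{thm:general}
Let the coefficients be as in Remark \ref{rem:local}, and fix $\gamma,\eta,K>0$ and $r\in\N$. Suppose that for all small $h$, all $k<L$ and all $x\in\cA_{t_k}^{sa}$ with $\|x-X_{t_k}\|\le\eta$ we are given $\Gamma_k(x)\in\cA_{t_{k+1}}^{sa}$ such that
\begin{equation}\label{eq:local}
\Gamma_k(x)=\Theta_k(x)+h^{\gamma+1/2}I^{(k)}(G)+R,\qquad\|G\|\le K,\quad\|R\|\le Kh^{\gamma+1}.
\end{equation}
Here $G$ is a centered kernel of degree at most $r$, and $G,R$ may depend on $h,k,x$. Then, for small $h$, the recursion $\oX_0=X_0$, $\oX_{k+1}=\Gamma_k(\oX_k)$ is well defined, and
\[
\max_{0\le k\le L}\|\oX_k-X_{t_k}\|\le Ch^\gamma .
\]
\end{thm}
\begin{proof}
Suppose that $\|\oX_k-X_{t_k}\|\le\eta$ for all $k<m$, so that $\oX_m$ is defined. On $[t_k,t_{k+1})$, $k<m$, let $\widetilde X$ be the solution that starts from $\oX_k$, and put $\widetilde X_{t_m}=\oX_m$. For $t\le t_m$,
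\[
\widetilde X_t=X_0+\int_0^ta(\widetilde X_s)\,ds+\sum_i\int_0^tb^i(\widetilde X_s)\,dW_s\,c^i(\widetilde X_s)+\sum_{t_{k+1}\le t}\big(\Gamma_k(\oX_k)-\Theta_k(\oX_k)\big).
\]
By Lemma \ref{lem:martingale}, the last sum has norm at most $Ch^{\gamma+1/2}\sqrt L+KLh^{\gamma+1}\le Ch^\gamma$. Subtract the equation for $X$, and use the Lipschitz bounds and \eqref{eq:BG}. This gives
\[
\|\widetilde X_t-X_t\|^2\le Ch^{2\gamma}+C\int_0^t\|\widetilde X_s-X_s\|^2\,ds .
\]
By Gronwall's inequality, $\|\oX_m-X_{t_m}\|\le Ch^\gamma$ with $C$ independent of $m$. If $Ch^\gamma\le\eta$, the induction continues up to $m=L$.
\end{proof}

\subsection{The It\^o-Taylor Method}
\begin{defn}[fTM]
The free It\^o-Taylor method of order $N/2$ is given by $\oX_0=X_0$ and
\begin{equation}\label{eq:ftm}
\oX_{k+1}=\oX_k+\sum_{j=1}^Nh^{j/2}I^{(k)}\big(Y_j(\oX_k)\big)+h^{(N+1)/2}\,\sE Y_{N+1}(\oX_k).
\end{equation}
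\end{defn}
The last term vanishes for even $N$. For $N=1$ this is the Euler-Maruyama method, and for $N=2$ it is the Milstein method with exact iterated integrals.

There is also a version that uses only $M$ increments per step. For a time factor $f$, let $f^M$ be its orthogonal projection onto the off-diagonal step functions of mesh $1/M$. The \emph{subdivided} fTM is obtained by replacing every $f$ in \eqref{eq:ftm} by $f^M$. By \eqref{eq:orthogonal},
\begin{equation}\label{eq:subdivided}
I(\phi\otimes f^M)=\sum_{i_1,\dots,i_n\text{ distinct}}\langle f,e_{i_1}\otimes\dots\otimes e_{i_n}\rangle\,T^x_\phi\big(B(e_{i_1}),\dots,B(e_{i_n})\big).
\end{equation}

\begin{thm}\label{thm:taylor}
Let $N\in\N$ and assume $(A_N)$. There are $h_0,C>0$ such that, for $h\le h_0$, the method fTM satisfies
\[
\max_{0\le k\le L}\|\oX_k-X_{t_k}\|_p\le Ch^{N/2},\qquad1\le p\le\infty .
\]
The same holds for the subdivided fTM whenever $M\ge h^{1-N}$. In particular, these numerical solutions are bounded uniformly in $h\le h_0$.
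\end{thm}
\begin{proof}
By Lemma \ref{lem:expansion}, a step of fTM is self-adjoint and satisfies \eqref{eq:local} with $\gamma=N/2$ and $G=-(1-\sE)Y_{N+1}$. Apply Theorem \ref{thm:general}.

The projection $f\mapsto f^M$ commutes with the involution and does not change $Y_1$. The grid cells with two equal indices have total volume at most $n^2/M$. On each of the other cells, $f$ is one of finitely many polynomials. Hence $\|f-f^M\|_2\le CM^{-1/2}$. Subdivision therefore changes a step by $I^{(k)}$ of a centered self-adjoint kernel of norm at most $ChM^{-1/2}\le Ch^{(N+1)/2}$. This term can be included in $G$.
\end{proof}

\section{Construction of Methods with One Semicircular Element per Step}\label{sec:construction}
Subdivision becomes expensive as $N$ grows. We now change the noise so that the iterated integrals disappear from the expansion. Let $\Pi:\cK\to\cK$ replace each time factor by its mean over $[0,1]^n$, and let $\Pi$ be the identity on $\cK_0$. If $F=\Pi F$, then $I(F)$ depends on the Brownian motion only through $B_1$.

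\subsection{Divergence-Free Vector Fields}
For $r\ge1$, a \emph{vector field} of degree $r$ is an element of $\cV_r=\cB^{\pt(r+1)}\pt L^2([0,1]^{r+1})$. We write an elementary field as $V=D_0g_1D_1\cdots g_rD_rg_{r+1}$ and define
\begin{align*}
V(f)&=(g_{r+1},f)\,D_0g_1\cdots g_rD_r\in\cK_r\qquad(f\in H),\\
\rho V&=D_1g_2\cdots D_rg_{r+1}D_0g_1,\\
V^\dagger&=D_r^*\bar g_r\cdots\bar g_1D_0^*\bar g_{r+1}.
\end{align*}
These operations extend continuously to $\cV_r$. The maps $\rho$ and $\dagger$ are isometric, and
\[
\rho^{r+1}=1,\qquad(\rho V)^\dagger=\rho^{-1}V^\dagger,\qquad V^\dagger(f)=V(\bar f)^* .
\]
We call $V$ \emph{self-adjoint} if $V=V^\dagger$, and \emph{divergence-free} if $\sum_{p=0}^r\rho^pV=0$. For $\cB=\C$ and finitely many letters, these fields and their flows were studied by Voiculescu \cite{Vo}.

\begin{lem}\label{lem:flow}
Let $V=V_1+\dots+V_R$, where each $V_r\in\cV_r$ is self-adjoint and divergence-free, and $\sum_r\|V_r\|\le K$.
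\begin{enumerate}
\item There is a $*$-derivation $\delta$ of $\cK$ with $\delta|_\cB=0$ and $\delta f=V(f)$ for $f\in H$. Its values are centered, and
\begin{equation}\label{eq:deltabound}
\|\delta F\|\le nR^2K\|F\|,\qquad F\in\cK_n .
\end{equation}
The part due to $V_r$ maps $\cK_n$ into the degrees $n+r-1-2l$, $l\ge0$.
\item For real $t$ with $|t|\le1/(2R^3K)$, there is an isometric, trace-preserving $*$-endomorphism $e^{t\delta}$ of $\cM$ that fixes $\cB$ pointwise and satisfies
\begin{equation}\label{eq:flowtaylor}
\Big\|e^{t\delta}\big(I(F)\big)-\sum_{l<m}\frac{t^l}{l!}I(\delta^lF)\Big\|\le C|t|^m\|F\| .
\end{equation}
Here $C$ depends only on $m$, $R$, $K$ and the degree of $F$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) By linearity we may take $V\in\cV_r$. The product $A_0\cdot f_1\cdot A_1\cdots f_n\cdot A_n$ in $\cK$ equals the corresponding word plus terms of lower degree. So the span of the words is the algebra freely generated by $\cB$ and the vector space $H$. It has a unique derivation into $\cK$ with the prescribed values. This derivation preserves the involution because it does so on the generators. For words,
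\begin{equation}\label{eq:deltaword}
\delta(A_0f_1\cdots f_nA_n)=\sum_{j=1}^n(A_0f_1\cdots f_{j-1}A_{j-1})\cdot V(f_j)\cdot(A_jf_{j+1}\cdots f_nA_n).
\end{equation}
To see this, apply $\delta$ to \eqref{eq:recursion} and use induction on $n$. Multiplying the left factors by $A_0f_1$ creates contraction terms for $j\ge3$. Their sum cancels the derivative of the last term of \eqref{eq:recursion}.

Expand the $j$-th product in \eqref{eq:deltaword} from left to right by \eqref{eq:product}. Let $p$ and $q$ be the numbers of contractions in the first and the second multiplication.

Consider first the terms with $p+q\ge r$. In these, all letters of $V$ are contracted with the block $f_i,\dots,f_{i+r}$, where $i=j-p$. For fixed $i$ and $p$, their sum over $q$ is
\begin{equation}\label{eq:block}
(A_0f_1\cdots f_{i-1}A_{i-1})\cdot\Lambda_i(\rho^pV)\cdot(A_{i+r}f_{i+r+1}\cdots f_nA_n),
\end{equation}
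where $\Lambda_i:\cV_r\to\cB$ is the bounded linear map
\[
\Lambda_i(D_0g_1\cdots D_rg_{r+1})=D_0\prod_{l=1}^{r+1}(g_l,f_{i+r+1-l})\prod_{l=1}^r\varphi(D_lA_{i+r-l}).
\]
Indeed, for an elementary field, the letters $f_i,\dots,f_{i+r}$ are paired in this order with
\[
g_p,\dots,g_1,\ g_{r+1},\ g_r,\dots,g_{p+1}.
\]
The coefficients $A_i,\dots,A_{i+r-1}$ are paired under the trace with $D_{p-1},\dots,D_0,D_r,\dots,D_{p+1}$, and $D_p$ is left between $A_{i-1}$ and $A_{i+r}$. The contractions with $q>r-p$ are those of the product \eqref{eq:block}. For each $1\le i\le n-r$, all values $p=0,\dots,r$ occur. Since $V$ is divergence-free, the terms \eqref{eq:block} cancel.

There remain at most $nr^2$ terms, those with $p+q<r$. Each has degree $n+r-1-2(p+q)$. It retains a letter of $V$, so it is centered. Every contraction in it joins a time variable of $F$ to a time variable of $V$. By the Cauchy-Schwarz inequality, it extends to a bilinear map of norm at most one on $\cK_n\times\cV_r$. This proves \eqref{eq:deltabound}, and $\delta$ extends by continuity to a $*$-derivation of $\cK$.

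(2) If $F$ has degree at most $n$, then \eqref{eq:deltabound} and \eqref{eq:haagerup} give
\[
\|I(\delta^lF)\|\le(n+lR+1)(R^2K)^l\,\|F\|\prod_{i=0}^{l-1}(n+iR).
\]
By the ratio test, $\alpha_t(F)=\sum_lt^lI(\delta^lF)/l!$ converges absolutely for the stated $t$, and its tails satisfy the bound in \eqref{eq:flowtaylor}. By Leibniz's rule, $\alpha_t:\cK\to\cM$ is a $*$-homomorphism. Since $\delta$ has centered values, $\varphi\circ\alpha_t=\varphi\circ I$. The trace is faithful, so
\[
\|\alpha_t(F)\|=\lim_{m\to\infty}\varphi\big(\alpha_t((F^*\cdot F)^m)\big)^{1/(2m)}=\|I(F)\| .
\]
Thus $I(F)\mapsto\alpha_t(F)$ is well defined and isometric. Its continuous extension to $\cM$ is the required map $e^{t\delta}$.
\end{proof}

The next lemma shows that such flows can move $B_1$ in any self-adjoint direction that is annihilated by $\Pi$.

\begin{lem}\label{lem:solve}
Let $r\ge1$ and let $G\in\cK_r$ satisfy $G=G^*$ and $\Pi G=0$. There is an explicit self-adjoint divergence-free field $V\in\cV_r$ with $V(\one)=G$ and $\|V\|\le4r\|G\|$.
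\end{lem}
\begin{proof}
Let $\Pi_l$ average over the $l$-th time variable, and put $G_l=\Pi_1\cdots\Pi_{l-1}(1-\Pi_l)G$. Then $G=\sum_{l=1}^rG_l$ and $\|G_l\|\le2\|G\|$. Let $U_l\in\cV_r$ be obtained by appending the letter $\one$ to $G_l$, and put
\[
U=\sum_{l=1}^r(U_l-\rho^lU_l),\qquad V=\tfrac12(U+U^\dagger).
\]
Each $U_l-\rho^lU_l$ is divergence-free, and $\dagger$ preserves this property. We have $U_l(\one)=G_l$. The last time variable of $\rho^lU_l$ is the $l$-th time variable of $G_l$, in which $G_l$ has mean zero. Hence $(\rho^lU_l)(\one)=0$. It follows that $U(\one)=G$ and $U^\dagger(\one)=G^*=G$. The norm bound follows from the triangle inequality.
\end{proof}

\subsection{Elliptic Diffusion, Arbitrary Order}
Let $x\in\cB^{sa}$, and suppose that $\sigma$ has no zero on $(\spec x)^2$. The algebra $C^*(x)\pt C^*(x)$ acts on spectral kernels by left and right multiplication. In degree $n$, the elements $\sigma^{\pm1}$ act as multiplication by $\sigma(\lambda_0,\lambda_n)^{\pm1}$. These maps commute with $\Pi$. They also commute with the involution, since $\sigma$ is real and symmetric. For the derivation of a field $V$, formula \eqref{eq:Y12} gives
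\begin{equation}\label{eq:deltaY1}
\delta x=0,\qquad\delta Y_1=\sigma V(\one).
\end{equation}

We compute with polynomials in $\eps$ modulo $\eps^{N+2}$ whose coefficients are spectral kernels. A lower index $m$ denotes the coefficient of $\eps^m$. Start with
\[
Z^{(1)}=x+\sum_{m=1}^{N+1}\eps^mY_m .
\]
For $j=2,\dots,N$, apply Lemma \ref{lem:solve} to each homogeneous component of $-\sigma^{-1}(1-\Pi)Z^{(j-1)}_j$. Let $\delta_j$ be the derivation of the sum of the resulting fields, and put
\begin{equation}\label{eq:normalform}
E_j=\exp(\eps^{j-1}\delta_j),\qquad Z^{(j)}=E_jZ^{(j-1)} .
\end{equation}
All coefficients remain self-adjoint spectral kernels, so the construction can be continued. By \eqref{eq:deltaY1}, $E_j$ does not change the coefficients of $\eps^m$ for $m<j$, and
\[
Z^{(j)}_j=Z^{(j-1)}_j+\delta_jY_1=\Pi Z^{(j-1)}_j .
\]
Thus $Z=Z^{(N)}$ satisfies $Z_m=\Pi Z_m$ for all $m\le N$. For example, if $N\ge3$, then
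\[
Z_1=Y_1,\qquad Z_2=\Pi Y_2,\qquad Z_3=\Pi\big(Y_3+\delta_2Y_2+\tfrac12\delta_2^2Y_1\big).
\]

At every stage, the coefficient of $\eps^m$ has only degrees $n\le m$ with $n\equiv m\pmod2$. For $Z^{(1)}$ this is Lemma \ref{lem:expansion}. If it holds for $Z^{(j-1)}$, then Lemma \ref{lem:flow} shows that $\delta_j$ changes degrees by numbers of the form $j-1-2l$, $l\ge0$. Hence it holds for $Z^{(j)}$.

Put
\[
\widehat Z=x+\sum_{m=1}^N\eps^mZ_m+\eps^{N+1}\sE Z_{N+1}.
\]
This kernel has degree at most $N$, and all its letters are $\one$. Repeated use of \eqref{eq:recursion} therefore gives symbols $\phi_0,\dots,\phi_N$ such that $I(\widehat Z)=\Phi_h(x,B_1)$, where
\begin{equation}\label{eq:Phi}
\Phi_h(x,S)=\sum_{n=0}^NT^x_{\phi_n}(S,\dots,S).
\end{equation}
The $\phi_n$ are polynomials in $\sqrt h$. Their coefficients are finite expressions in $1/\sigma$, divided differences of $a,b^i,c^i$, and integrals against $\mu_x$. All time integrals in the construction are integrals of piecewise polynomials, and they can be evaluated once for each $N$.

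\begin{defn}[fCM]
Let $X_0,S_0,\dots,S_{L-1}$ be free, with $S_k$ standard semicircular. The free coupled method of order $N/2$ is
\[
\oX_0=X_0,\qquad\oX_{k+1}=\Phi_h(\oX_k,S_k).
\]
\end{defn}

For $N=2$ the inverse of $\sigma$ does not enter. With $\kappa=\frac12(\kappa_1+\kappa_2)$, the step is
\begin{equation}\label{eq:orderone}
\Phi_h(x,S)=x+ha(x)+\sqrt h\,T^x_\sigma(S)+h\Big(T^x_\kappa(S,S)-\int\kappa(x,\lambda,x)\,\mu_x(d\lambda)\Big).
\end{equation}

\begin{thm}\label{thm:elliptic}
Let $N\in\N$, assume $(A_N)$, and let the equation be elliptic. There are $h_0,C>0$ with the following property. For $h\le h_0$ there are standard semicircular elements $S_k\in\cA_{t_{k+1}}$, with $S_k$ free from $\cA_{t_k}$, for which fCM is well defined and
\[
\max_{0\le k\le L}\|\oX_k-X_{t_k}\|_p\le Ch^{N/2},\qquad1\le p\le\infty .
\]
They satisfy $\|\sqrt h\,S_k-(W_{t_{k+1}}-W_{t_k})\|\le Ch$. For every other choice of free standard semicircular inputs that are jointly free from $X_0$, fCM is also well defined, and $(\oX_0,\dots,\oX_L)$ has the same joint distribution.
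\end{thm}
\begin{proof}
Take $\eta$ from Lemma \ref{lem:inverse}. Fix $k$ and $x\in\cA_{t_k}^{sa}$ with $\|x-X_{t_k}\|\le\eta$, and let $\cB=\cA_{t_k}$ and $B=B^{(k)}$. By Lemmas \ref{lem:inverse}, \ref{lem:expansion}, \ref{lem:flow} and \ref{lem:solve}, all kernels and fields in \eqref{eq:normalform} are bounded independently of $k$ and $x$. For small $h$, Lemma \ref{lem:flow} therefore provides the endomorphisms
\[
\beta_j=e^{-\eps^{j-1}\delta_j},\qquad\beta=\beta_2\circ\dots\circ\beta_N ,
\]
with $\beta$ the identity if $N=1$. Put $S_k(x)=\beta(B_1)\in\cA_{t_{k+1}}$. The map $\beta$ fixes $\cA_{t_k}$ and preserves the trace. Hence $S_k(x)$ is standard semicircular and free from $\cA_{t_k}$. By \eqref{eq:flowtaylor}, $\|S_k(x)-B_1\|\le C\eps$. Since $\beta$ is a continuous homomorphism that fixes $C^*(x)$,
\[
\Gamma_k(x):=\Phi_h\big(x,S_k(x)\big)=\beta\big(I(\widehat Z)\big),
\]
and this element is self-adjoint.

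Let $F$ be a polynomial in $\eps$ of degree at most $N+1$ whose coefficients are kernels of bounded degree and norm. Then \eqref{eq:flowtaylor} gives
\[
\beta_j\big(I(F)\big)=I(E_j^{-1}F)+O(\eps^{N+2}).
\]
Apply this for $j=N,\dots,2$ in turn. Each $\beta_j$ is isometric, so earlier remainders keep their size. We obtain
\[
\Gamma_k(x)=I\big(E_2^{-1}\cdots E_N^{-1}\widehat Z\big)+O(\eps^{N+2}).
\]
By construction, $\widehat Z=E_N\cdots E_2Z^{(1)}-\eps^{N+1}(1-\sE)Z_{N+1}$. Modulo $\eps^{N+2}$, every $E_j^{-1}$ fixes the last term. Together with \eqref{eq:expansion}, this yields
\[
\Gamma_k(x)=\Theta_k(x)-\eps^{N+1}I^{(k)}\big((1-\sE)Z_{N+1}\big)+O(\eps^{N+2}).
\]
This is \eqref{eq:local} with $\gamma=N/2$. Theorem \ref{thm:general} gives the error bound with $S_k=S_k(\oX_k)$.

The elements $X_0,S_0,\dots,S_{L-1}$ are free. Any other admissible family of inputs is their image under a trace-preserving isomorphism of the generated $C^*$-algebras. The symbols in \eqref{eq:Phi} depend on $x$ only through $\mu_x$, so this isomorphism maps iterates to iterates.
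\end{proof}

The coupling is needed only in the proof. One may run fCM with any free semicircular inputs, as the following consequence makes explicit.

\begin{cor}
Under the assumptions of Theorem \ref{thm:elliptic}, run fCM with $h\le h_0$ and any admissible inputs. Then the Hausdorff distance between $\spec\oX_k$ and $\spec X_{t_k}$ is $O(h^{N/2})$. For each fixed non-commutative polynomial $P$, the traces and the norms of $P(\oX_{k_1},\dots,\oX_{k_m})$ and $P(X_{t_{k_1}},\dots,X_{t_{k_m}})$ differ by $O(h^{N/2})$. Both bounds are uniform in the indices.
\end{cor}
\begin{proof}
These quantities depend only on joint distributions, so we may use the inputs of Theorem \ref{thm:elliptic}. The Hausdorff distance between the spectra of two self-adjoint operators is at most their distance in norm. Polynomials are Lipschitz on bounded sets.
\end{proof}

\subsection{General Diffusion, Order One}
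We now drop ellipticity and take $N=2$. Choose $M=2^m$ with $1/h\le M<2/h$. By \eqref{eq:Y12} and \eqref{eq:subdivided}, a step of the subdivided fTM from $x$ is
\begin{equation}\label{eq:submilstein}
x+ha(x)+\sqrt{\frac hM}\;T^x_\sigma\Big(\sum_{i<M}s_i\Big)+\frac hM\sum_{i<j<M}\Big(T^x_{\kappa_1}(s_i,s_j)+T^x_{\kappa_2}(s_j,s_i)\Big),
\end{equation}
where $s_i=B^{(k)}(e_i)$. We use the familiar fact that conjugation by a suitable unitary produces free copies. It allows both sums to be computed by repeated doubling.

\begin{defn}[fDM]
Let $\oX_0=X_0$, and let $\cB_0$ be the von Neumann algebra generated by $X_0$. At step $k$, with $x=\oX_k\in\cB_k$, take the following elements of a tracial extension of $\cB_k$:
\begin{itemize}
\item a unitary $u$ that commutes with $x$ and satisfies $\varphi(Au^j)=0$ for $A\in\cB_k$ and $0<|j|<M$;
\item a standard semicircular element $S$ that is free from the algebra generated by $\cB_k$ and $u$.
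\end{itemize}
Put $w_0=u$, $P_0=S$, $Q_0=0$, and for $0\le l<m$ compute
\begin{align*}
P_l'&=w_lP_lw_l^*,\qquad P_{l+1}=P_l+P_l',\qquad w_{l+1}=w_l^2,\\
Q_{l+1}&=Q_l+w_lQ_lw_l^*+T^x_{\kappa_1}(P_l,P_l')+T^x_{\kappa_2}(P_l',P_l).
\end{align*}
The free doubling method is
\[
\oX_{k+1}=x+ha(x)+\sqrt{h/M}\;T^x_\sigma(P_m)+(h/M)\,Q_m .
\]
The algebra $\cB_{k+1}$ is generated by $\cB_k$ and the elements $u^iSu^{-i}$, $0\le i<M$.
\end{defn}

Such inputs always exist. One may take $u=1\otimes(e^{2\pi il/M})_{l<M}$ in $\cB_k\otimes\C^M$, with the uniform trace on $\C^M$, and adjoin $S$ by a free product.

\begin{thm}\label{thm:doubling}
Assume $(A_2)$. For small $h$, the iterates of fDM have the same joint distribution as an adapted sequence $(\oX_k')$ in $\cA$ with
\[
\max_{0\le k\le L}\|\oX_k'-X_{t_k}\|_p\le Ch,\qquad1\le p\le\infty .
\]
The method uses $L$ semicircular elements, $L$ auxiliary unitaries, and $O(L\log L)$ linear combinations, products and operator integrals.
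\end{thm}
\begin{proof}
Put $s_i=u^iSu^{-i}$. Compute the joint moments of $s_0,\dots,s_{M-1}$ and $\cB_k$ by the pairing rule for $S$. An innermost pair $s_iAs_j$ with $A\in\cB_k$ is replaced by
\[
u^i\,\varphi(u^{-i}Au^j)\,u^{-j}=\delta_{ij}\varphi(A).
\]
Hence the $s_i$ are free standard semicircular elements, jointly free from $\cB_k$.

Since $u$ commutes with $x$, conjugation by $w_l=u^{2^l}$ maps $T^x_\phi(s_i,s_j)$ to $T^x_\phi(s_{i+2^l},s_{j+2^l})$. By induction on $l$,
\[
P_l=\sum_{i<2^l}s_i,\qquad Q_l=\sum_{i<j<2^l}\Big(T^x_{\kappa_1}(s_i,s_j)+T^x_{\kappa_2}(s_j,s_i)\Big).
\]
Thus a step of fDM is \eqref{eq:submilstein}. By induction on $k$, there is a trace-preserving embedding of $\cB_L$ into $\cA$ that fixes $X_0$ and maps the $s_i$ of step $k$ to $B^{(k)}(e_i)$. It maps the iterates of fDM to those of the subdivided fTM, and Theorem \ref{thm:taylor} gives the error bound. Each step consists of $m=O(\log L)$ doublings of bounded cost.
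\end{proof}

\begin{rem}
For $n\times n$ matrices, a candidate for $u$ that does not increase the dimension is diagonal in an eigenbasis of $x$, with independent uniform phases. It commutes with $x$. Given $x$ and a matrix $A$, the normalized trace of $Au^j$, $j\ne0$, has mean zero and variance at most $\|A\|^2/n$. The trace condition then holds only approximately, and Theorem \ref{thm:doubling} does not cover the resulting error.
\end{rem}

\section{Examples}\label{sec:examples}
\subsection{Additive Noise}
The equation $dX_t=a(X_t)\,dt+dW_t$ is elliptic, with $\sigma=1$. Put $m_x=\int a^{[2]}(x,\lambda,x)\,\mu_x(d\lambda)$. Then \eqref{eq:yj} gives $Y_2=a(x)$ and
\[
Y_3=a^{[1]}\otimes(1-\tau_1),\qquad Y_4=\tfrac12(aa')(x)+\tfrac12m_x+a^{[2]}\otimes\big(1-\max(\tau_1,\tau_2)\big).
\]
Here $\delta_2=0$ and $\delta_3Y_2=0$, so $Z_j=\Pi Y_j$ for $j\le4$. Under $(A_4)$, the step
\[
\Phi_h(x,S)=x+\sqrt h\,S+ha(x)+\frac{h^{3/2}}2T^x_{a^{[1]}}(S)+h^2\Big(\frac12(aa')(x)+\frac13T^x_{a^{[2]}}(S,S)+\frac16m_x\Big)
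\]
therefore has order $\gamma=2$ in the sense of Theorem \ref{thm:elliptic}.

\subsection{Geometric Brownian Motion I and the CIR Equation}
For the diffusion terms $\sqrt{X_t}\,dW_t\sqrt{X_t}$ and $\vartheta(\sqrt{X_t}\,dW_t+dW_t\sqrt{X_t})$, $\vartheta>0$, we have $\sigma=\sqrt{\lambda\lambda'}$ and $\sigma=\vartheta(\sqrt\lambda+\sqrt{\lambda'})$, respectively. Let the drift be affine, and suppose that $X_t$ is positive and invertible on $[0,T]$. Both equations are then elliptic and satisfy $(A_N)$ for all $N$, with $O=(0,\infty)$. Theorems \ref{thm:taylor} and \ref{thm:elliptic} give methods of every order.

\subsection{Geometric Brownian Motion II}
For $dX_t=\theta X_t\,dt+X_t\,dW_t+dW_t\,X_t$ we have $\sigma=\lambda+\lambda'$, $\kappa_1=\lambda_0+\lambda_1$ and $\kappa_2=\lambda_1+\lambda_2$. Formula \eqref{eq:orderone} becomes
\[
\Phi_h(x,S)=x+h\theta x+\sqrt h\,(xS+Sx)+\frac h2\big(xS^2+2SxS+S^2x\big)-h\big(x+\varphi(x)\big).
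\]
This step has order one in the sense of Theorem \ref{thm:elliptic} on every interval $[0,T]$ on which $X_t$ is positive and invertible. Theorems \ref{thm:taylor} and \ref{thm:doubling} apply to this equation on every finite interval.

\end{document}
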